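# On the graphical derivative and the coderivative at a single point

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which pairs of mappings occur as the graphical derivative and the coderivative, at the same point, of a proto-differentiable mapping with closed graph in finite dimensions. Apart from one known inclusion, the only restriction is a Darboux-type property relative to convex cones, and it arises only when the normal cone to the graph is pointed. Without proto-differentiability we obtain a characterization up to the addition of one dummy variable.

## 1 Introduction

The two theorems of this note answer a question raised by the equality

$$\limsup_{(x,y)\to(\bar x,\bar y),\ (x,y)\in\operatorname{gph}F}\|DF(x|y)^{-1}\|^-=\|D^*F(\bar x|\bar y)^{-1}\|^+, \tag{1}$$

which Dontchev and Frankowska [5] proved directly for mappings $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with locally closed graph. Its left side uses the derivative at all nearby points. What relations hold between $DF(\bar x|\bar y)$ and $D^*F(\bar x|\bar y)$ at the reference point alone?

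Equivalently, which closed cones $T,N\subset\mathbb R^d$ are the tangent cone and the limiting normal cone of one closed set at one point? Throughout, $d=n+m\ge2$. One necessary condition is known [10, Proposition 6.27]:

$$N_T(0)\subset N. \tag{2}$$

There is a second one. Recall that $N$ is *pointed* if some unit vector $e$ satisfies $\langle e,\nu\rangle<0$ for all nonzero $\nu\in N$. We call a closed convex cone a *fence* for $N$ if its boundary contains no nonzero point of $N$. For $M\subset N$, let $[M]_N$ be the set of points of $N$ that lie in every fence containing $M$.

**Theorem 1.** *Let $K\subset\mathbb R^d$ be locally closed at $\bar z\in K$, and put $T=T_K(\bar z)$ and $N=N_K(\bar z)$. If $N$ is pointed, then*

$$N=[N_T(0)]_N. \tag{3}$$

*If in addition $K$ is derivable at $\bar z$, or $d=2$, then the following stronger equality holds:*

$$N=\bigcup_{w\in T\setminus\{0\}}[N_T(w)]_N. \tag{4}$$

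Condition (3) is an intermediate value property: a pointed normal cone cannot leave a closed convex cone containing $N_T(0)$ without meeting its boundary away from the origin. The next theorem shows that for derivable sets there are no further relations.

**Theorem 2.** *Let $T,N\subset\mathbb R^d$ be closed cones satisfying (2). If $N$ is pointed, assume also (4). Then there is a closed set $K\subset\mathbb R^d$, derivable at $0$, with $T_K(0)=T$ and $N_K(0)=N$.*

Together the theorems settle the question for proto-differentiable mappings, and for all closed-graph mappings $\mathbb R\rightrightarrows\mathbb R$. For arbitrary closed sets, (2) and (in the pointed case) (3) are necessary and sufficient once a dummy variable is added. No such variable is needed when, for instance, $N$ is not pointed or $T$ is convex (Corollary 2). Convexity of $T$ is the notion of differentiability used in [4]. For nonderivable sets in a fixed dimension $d\ge3$ a gap remains, which we describe at the end.

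The closest earlier results prescribe a subdifferential alone. Henrion [6, 7] showed that every nonempty compact subset of a Euclidean space is homeomorphic to a limiting subdifferential of a Lipschitz function, and equal to a partial one. He also examined the special restrictions in dimension one, which correspond to our case $d=2$. Bartl, Fabian and Kolář [1] realized every compact connected set of matrices as a set of limiting Jacobians. Daniilidis, Deville and Tapia-García [3] realized all compact connected sets with nonempty interior by one differentiable function. In the other direction, Malý [8] proved that the gradient of an everywhere differentiable function maps convex bodies onto connected sets. Our conditions are both necessary and sufficient, and they cover disconnected sets. In particular, Corollary 3 describes exactly the limiting subdifferentials of Lipschitz functions at a point of differentiability.

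We now fix the notation, which follows [10]. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$, and $\mathbb B=\mathbb B_1(0)$. Cones contain the origin. We write $T_K(z)$ for the contingent cone, $\hat N_K(z)$ for its polar, and $N_K(z)$ for the upper limit of $\hat N_K(z')$ as $z'\to z$ in $K$. For closed $K$, one has $N_K(z)=\{0\}$ exactly at interior points. The set $K$ is *derivable* at $z$ if $d(z+tw,K)=o(t)$ as $t\downarrow0$ for every $w\in T_K(z)$. A mapping is *proto-differentiable* at a point where its graph is derivable.

The graph of $DF(x|y)$ is $T_{\operatorname{gph}F}(x,y)$, and $p\in D^*F(x|y)(q)$ means $(p,-q)\in N_{\operatorname{gph}F}(x,y)$. The graph of the paratingent derivative $PF(x|y)$ consists of the limits of $(z_j'-z_j)/t_j$, where $t_j\downarrow0$ and $z_j,z_j'\to(x,y)$ in $\operatorname{gph}F$. The norms $\|H\|^+$ and $\|H\|^-$ are the suprema over $\|u\|\le1$ of $\sup_{v\in H(u)}\|v\|$ and $\inf_{v\in H(u)}\|v\|$, respectively.

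A vector $a$ is a *regular subgradient* of a continuous function $f$ at $x$ if $f(z)\ge f(x)+\langle a,z-x\rangle-o(\|z-x\|)$. The set $\partial f(x)$ consists of the limits of regular subgradients at points tending to $x$. The mapping $\partial f$ has closed graph. For a nonempty compact set $B$ we put

$$\psi_B(w)=\min_{b\in B}\langle b,w\rangle .$$

We use three standard facts.

**(A)** If $f$ is continuous and $g$ is Lipschitz, then $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ [10, 10.10].

**(B)** If $f$ is locally Lipschitz, then $\partial f(x)$ is nonempty and compact, and $\operatorname{co}\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. Moreover, $f(z)-f(x)=\langle b,z-x\rangle$ for some $y\in[x,z]$ and $b\in\operatorname{co}\partial f(y)$ [10, 9.13, 9.61, 10.48].

**(C)** If $f\le g$ near $x$ and $f(x)=g(x)$, then each regular subgradient of $f$ at $x$ is one of $g$. Likewise, $z\in K'\subset K$ implies $\hat N_K(z)\subset\hat N_{K'}(z)$. In particular, every element of $\partial\psi_B(w)$ is a minimizer of $\langle\cdot,w\rangle$ on $B$.

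## 2 Proof of Theorem 1

We first restate (2)–(4) in terms of functions. Let $N\ne\{0\}$ be a closed pointed cone. Choose orthonormal coordinates $\mathbb R^d=\mathbb R^k\times\mathbb R$ whose last basis vector is the vector $e$ from the definition of pointedness. For nonempty $B\subset\mathbb R^k$ write $\operatorname{cone}B=\{t(b,-1):t\ge0,\ b\in B\}$. Then $N=\operatorname{cone}D$ for a nonempty compact set $D$.

Call a compact convex set $Q\subset\mathbb R^k$ a *fence* for $D$ if $D\cap\operatorname{bd}Q=\emptyset$, and define $[B]_D$ as before. A fence that meets a connected subset of $D$ contains all of it. If $Q$ is a nonempty fence for $D$, then $\operatorname{cone}Q$ is a fence for $N$. Conversely, if $\Gamma$ is a fence for $N$ and $D\subset\operatorname{int}R\mathbb B$, then $\{a\in R\mathbb B:(a,-1)\in\Gamma\}$ is a fence for $D$. Hence $[\operatorname{cone}B]_N=\operatorname{cone}[B]_D$ for nonempty $B\subset D$. Also $[\{0\}]_N=\{0\}$.

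We rely on the following theorem of Rockafellar [9]; see also [10, 9.42]. If $K$ is locally closed at $0\in K$ and $\{0\}\ne N_K(0)\subset N$, then near $0$ the set $K$ coincides, in these coordinates, with the epigraph of a Lipschitz function $f$ with $f(0)=0$. For such an epigraph [10, 8.2, 8.9],

$$N_K(0)=\operatorname{cone}\partial f(0),\qquad T_K(0)=\operatorname{epi}h,\qquad\text{where } h(w)=\liminf_{t\downarrow0}\frac{f(tw)}t .$$

The function $h$ is Lipschitz and positively homogeneous, so $\partial h(tx)=\partial h(x)\subset\partial h(0)$ for $t>0$. By compactness of the unit sphere, $f(z)\ge h(z)-o(\|z\|)$, and $K$ is derivable at $0$ exactly when $f(z)=h(z)+o(\|z\|)$.

For $T=\operatorname{epi}h$, condition (2) reads $\partial h(0)\subset D$, while (3) and (4) become

$$D=[\partial h(0)]_D, \tag{5}$$

$$D=\bigcup_{x\ne0}[\partial h(x)]_D. \tag{6}$$

The proof rests on the next lemma, which we establish afterwards. It is a comparison with cones, a device familiar from viscosity solutions; see, e.g., [2].

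**Lemma 1.** *Let $Q\subset\mathbb R^k$ be nonempty, compact and convex. Let $f$ be continuous on $\mathbb B_r(x)$, with $\partial f(z)\cap\operatorname{bd}Q=\emptyset$ at every interior point $z$. Let $U$ be the open set of all interior points $x'$ such that*

$$f(z)>f(x')+\psi_Q(z-x')\quad\text{whenever }\|z-x\|=r .$$

*Then for all $x',x''\in U$ we have $f(x'')-f(x')\ge\psi_Q(x''-x')$ and $\partial f(x')\subset Q$.*

*Proof (of Theorem 1).* If $N=\{0\}$, then $T=\mathbb R^d$ and both claims hold. Otherwise take $\bar z=0$ and let $f$, $h$ and $D=\partial f(0)$ be as above. By (2), $\partial h(x)\subset D$ for all $x$. Since $\partial f$ has closed graph, every fence $Q$ for $D$ satisfies

$$\partial f(z)\cap\operatorname{bd}Q=\emptyset\quad\text{for all $z$ near }0. \tag{7}$$

Let $Q$ be a fence containing $\partial h(0)$. This compact set misses $\operatorname{bd}Q$, so $\partial h(0)+\eta\mathbb B\subset Q$ for some $\eta>0$. By (B), $h(z)\ge\psi_Q(z)+\eta\|z\|$ for all $z$. Hence $f>\psi_Q$ on every sufficiently small sphere centered at $0$. Lemma 1 and (7) give $D\subset Q$, which proves (5).

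To prove (6), fix $a\in D$. Suppose first that $a$ is a regular subgradient of $f$ at $0$. These subgradients form the compact convex set $C=\{b:\langle b,\cdot\rangle\le h\}\subset D$. Take a boundary point $b$ of $C$. The nonnegative function $h-\langle b,\cdot\rangle$ vanishes at some unit vector $x$, for otherwise $b$ would be interior to $C$. Thus $b\in\partial h(x)$. Since $C$ is connected, $a\in[\partial h(x)]_D$.

In the remaining case $a=\lim a_j$, where $a_j$ is a regular subgradient of $f$ at $t_jx_j$, with $t_j\downarrow0$, $\|x_j\|=1$ and $x_j\to x$. Let $Q$ be any fence containing $\partial h(x)$. We must show that $a\in Q$.

Assume that $K$ is derivable. Since $\partial h(x)\subset\operatorname{int}Q$, there are $r,\eta>0$ with $\partial h(z)+\eta\mathbb B\subset Q$ for all $z\in\mathbb B_r(x)$. By (B),

$$h(z)\ge h(x)+\psi_Q(z-x)+\eta r\quad\text{whenever }\|z-x\|=r. \tag{8}$$

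The functions $f_j(z)=f(t_jz)/t_j$ converge to $h$ uniformly on $\mathbb B_r(x)$, and $\partial f_j(z)=\partial f(t_jz)$. For large $j$, Lemma 1 applies to $f_j$ by (7), and $x_j$ belongs to the corresponding set $U$ by (8). Therefore $a_j\in\partial f_j(x_j)\subset Q$, and $a\in Q$.

Assume instead that $d=2$, so that $k=1$. By symmetry let $x=1$. Then $Q=[c_1,c_2]$ with $c_1<h(1)<c_2$. By (7), neither function $z\mapsto f(z)-c_iz$ has a local minimum near $0$. A continuous function without local minima on an interval is monotone, or first increases and then decreases. So both functions are monotone on some interval $(0,r)$. The signs of $h(1)-c_i$ show that the first increases there and the second decreases. Hence $c_1\le a_j\le c_2$ for large $j$, and again $a\in Q$. ∎

*Proof (of Lemma 1).* Fix $x'\in U$. The function $z\mapsto f(z)-\psi_Q(z-x')$ is larger on the boundary sphere than at $x'$, so it attains its minimum over $\mathbb B_r(x)$ at an interior point $z'$. Apply (A) with the convex summand $-\psi_Q(\cdot-x')$. It yields a point of $\partial f(z')$ that minimizes $\langle\cdot,z'-x'\rangle$ over $Q$. If $z'\ne x'$, this point lies in $\operatorname{bd}Q$, contrary to the hypothesis. Thus $z'=x'$, which gives the asserted inequality.

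Exchanging $x'$ and $x''$, we obtain

$$f(x'')-f(x')\le\max_{b\in Q}\langle b,x''-x'\rangle\qquad(x',x''\in U).$$

Consequently every regular subgradient at a point of $U$ lies in $Q$. As $U$ is open and $Q$ is closed, the same holds for limiting subgradients. ∎

The lemma also relates the three derivatives studied in [5]. When the inverse is single-valued and continuous, the coderivative only has to omit one value of the norm.

**Corollary 1.** *Suppose that $F^{-1}$ has a single-valued continuous localization $s$ around $(\bar y,\bar x)$, and put*

$$\Sigma=\{\|q\|:\ q\in D^*F(\bar x|\bar y)^{-1}(p),\ \|p\|=1\}.$$

*If a real number $c>\|DF(\bar x|\bar y)^{-1}\|^+$ is not in $\Sigma$, then $s$ is Lipschitz near $\bar y$ with constant $c$, so that $F$ is strongly metrically regular at $\bar x$ for $\bar y$. In particular, $\Sigma$ contains every number strictly between $\|DF(\bar x|\bar y)^{-1}\|^+$ and $\|PF(\bar x|\bar y)^{-1}\|^+$.*

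*Proof.* For a unit vector $p$ let $f_p=\langle p,s(\cdot)\rangle$. By the definitions, $q\in\partial f_p(y)$ implies $(-p,q)\in N_{\operatorname{gph}F}(s(y),y)$ for $y$ near $\bar y$. The normal cone mapping has closed graph and $c\notin\Sigma$. By compactness, there is a neighborhood of $\bar y$ on which no $f_p$ has a subgradient of norm $c$.

Next, $\|s(y)-\bar x\|<c\|y-\bar y\|$ for all $y\ne\bar y$ near $\bar y$. Otherwise, by continuity of $s$, the graph of $F$ would have a nonzero tangent $(u,v)$ with $\|u\|\ge c\|v\|$, contrary to the choice of $c$.

Fix a small $r>0$. There is a neighborhood $V$ of $\bar y$ in $\operatorname{int}\mathbb B_r(\bar y)$ such that $\|s(y)-s(y')\|<c\|y-y'\|$ whenever $y'\in V$ and $\|y-\bar y\|=r$. Lemma 1 with $Q=c\mathbb B$ shows that every $f_p$ is Lipschitz on $V$ with constant $c$. Hence so is $s$, and $\|PF(\bar x|\bar y)^{-1}\|^+\le c$. ∎

## 3 Proof of Theorem 2

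The main step is to show that fences are the only obstacle to creating a prescribed gradient by a local modification. Again the lemma is proved after the theorem.

**Lemma 2.** *Let $D\subset\mathbb R^k$ be compact, and let $g:\mathbb R^k\to\mathbb R$ be Lipschitz with $\partial g(z)\subset D$ for all $z$. Let $x\in\mathbb R^k$, $a\in[\partial g(x)]_D$ and $\varepsilon>0$. Then there is a Lipschitz function $f$ such that*

$$f=g\ \text{ outside }\mathbb B_\varepsilon(x),\qquad\partial f(z)\subset D+\varepsilon\mathbb B\ \text{ for all }z, \tag{9}$$

*and $f$ is affine with gradient $a$ near $x$.*

*Proof (of Theorem 2).* *Case 1: $N$ is pointed.* If $N=\{0\}$, then (2) gives $T=\mathbb R^d$, and we take $K=\mathbb R^d$. Otherwise (4) implies $N_T(0)\ne\{0\}$. The reduction of Section 2, applied to the set $T$, then gives $T=\operatorname{epi}h$ and $N=\operatorname{cone}D$, where $\partial h(z)\subset D$ for all $z$ and (6) holds. Let $L=\max_{b\in D}\|b\|$.

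Choose a sequence $(a_i)_{i\ge1}$ in $D$ that has every point of $D$ as a cluster point. By (6) and homogeneity, there are points $z_i$ with $\|z_i\|=2^{-i}$ and $a_i\in[\partial h(z_i)]_D$. Put $\varepsilon_i=8^{-i}$. The balls $\mathbb B_{\varepsilon_i}(z_i)$ are pairwise disjoint and accumulate only at $0$. Let $f_i$ be given by Lemma 2 for $h$, $z_i$, $a_i$ and $\varepsilon_i$. Define $f=f_i$ on the $i$th ball and $f=h$ elsewhere.

Near each nonzero point, $f$ coincides with $h$ or with one of the $f_i$. On the $i$th ball we have $|f-h|\le(2L+1)\varepsilon_i$, because $f_i-h$ is Lipschitz with constant $2L+1$ and vanishes outside the ball. Hence $f(z)=h(z)+o(\|z\|)$, and $f$ is Lipschitz with constant $L+1$.

The regular subgradients of $f$ at $0$ are those of $h$, so they lie in $D$. Together with (9), this gives $\partial f(0)\subset D$. The opposite inclusion follows from $\nabla f(z_i)=a_i$. Thus $K=\operatorname{epi}f$ has the required properties.

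*Case 2: $N$ is not pointed.* If $T=\{0\}$, then (2) gives $N=\mathbb R^d$, and we take $K=\{0\}$. Otherwise we thicken $T$ and then remove small polyhedra. Let

$$K_0=\{z:\ d(z,T)\le\|z\|^2\}.$$

This closed set contains $T$, and its tangent cone at $0$ is $T$.

Let $z$ be a boundary point of $K_0$ with $0<\|z\|<1/2$, and let $w$ be a projection of $z$ on $T$. Then $\|z-w\|=\|z\|^2$. The unit vector $u=(z-w)/\|z-w\|$ belongs to $\hat N_T(w)\subset N_T(0)\subset N$. The function $z'\mapsto\|z'-w\|-\|z'\|^2$ is smooth near $z$, vanishes at $z$, and has gradient $u-2z\ne0$ there. Since $K_0$ contains its zero sublevel set, (C) gives

$$\hat N_{K_0}(z)\subset\mathbb R_+(u-2z). \tag{10}$$

As $N$ is not pointed, the separation theorem shows that $0$ is a convex combination of unit vectors $\mu_1,\dots,\mu_l\in N$. Let $V_i$ be the set of all vectors $\mu_j\pm2^{-i}e_s$, where $e_1,\dots,e_d$ is the standard basis. Then $0\in\operatorname{int}\operatorname{co}V_i$. Choose unit vectors $\nu_i\in N$ that have every unit vector of $N$ as a cluster point, and set

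$$P_i=\{z:\ \langle\nu_i,z\rangle>0,\ \ \langle v,z\rangle>-1\text{ for all }v\in V_i\}.$$

The set $P_i$ is open and bounded. Its complement is a finite union of half-spaces, so by (C) its regular normals are nonnegative multiples of vectors in $V_i\cup\{\nu_i\}$. Near $0$ the complement is the half-space with outer normal $\nu_i$.

Fix a unit vector $w_0\in T$ and put $z_i=2^{-i}w_0\in\operatorname{int}K_0$. Choose $t_i>0$ so small that the closure of $H_i=z_i+t_iP_i$ lies in $\mathbb B_{8^{-i}}(z_i)\cap\operatorname{int}K_0$. Define

$$K=K_0\setminus\bigcup_iH_i .$$

This set is closed and contains $0$ and all the $z_i$. Every point $z\in T\setminus K$ lies within $8^{-i}$ of some $z_i$, so $d(z,K)=o(\|z\|)$ as $z\to0$ in $T$. Hence $K$ is derivable at $0$ with tangent cone $T$. In particular, $\hat N_K(0)=\hat N_T(0)\subset N$.

Near each of its nonzero points, $K$ coincides with $K_0$ or with the complement of a single $H_i$. By (10) and the choice of $V_i$, the distance to $N$ of a unit regular normal at $z$ therefore tends to zero as $z\to0$. Thus $N_K(0)\subset N$. Since $\nu_i\in\hat N_K(z_i)$ for all $i$, equality holds. ∎

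*Proof (of Lemma 2).* Call a Lipschitz function *admissible* if it satisfies (9). We shall change the behavior of $g$ at $x$ finitely many times, on smaller and smaller balls. Changing a gradient gradually across scales is a known technique; see [1]. Here we change a whole set of gradients that meet at a concave vertex, which lets us pass between components of $D$.

*Step 1: gluing.* Let $f$ be admissible, and let $\varphi$ be Lipschitz with $\varphi(x)=0$ and $\partial\varphi(z)\subset D$ for all $z$. Suppose that for some $r\in(0,\varepsilon)$,

$$f(z)-f(x)\le\varphi(z)+\varepsilon r/2\quad\text{whenever }\|z-x\|=r. \tag{11}$$

We claim that some admissible function differs from $\varphi$ by a constant near $x$. Put

$$\tilde\varphi(z)=f(x)+\varphi(z)-\varepsilon r/8+\varepsilon\max\{\|z-x\|-r/4,\ 0\}.$$

By (A), all subgradients of $\tilde\varphi$ lie in $D+\varepsilon\mathbb B$. On the sphere $\|z-x\|=r$ we have $\tilde\varphi=f(x)+\varphi+5\varepsilon r/8>f$, whereas $\tilde\varphi(x)<f(x)$.

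Let $\tilde f=\min\{f,\tilde\varphi\}$ on $\mathbb B_r(x)$ and $\tilde f=f$ elsewhere. Then $\tilde f=f$ near the sphere, so $\tilde f$ is admissible by (C). Near $x$ it equals $\tilde\varphi$, which proves the claim.

*Step 2: creating a vertex.* Let $L=\max_{b\in D}\|b\|$, and choose $\rho>0$ with $2L\rho\le\varepsilon^2/4$. By (B) and compactness, there are finitely many points $y_1,\dots,y_l\in\mathbb B_\rho(x)$ at which $g$ is differentiable and such that the set $B_0=\{\nabla g(y_1),\dots,\nabla g(y_l)\}\subset D$ satisfies

$$\partial g(x)\subset\operatorname{co}B_0+(\varepsilon/8)\mathbb B. \tag{12}$$

Define

$$\varphi(z)=\min_{1\le i\le l}\,[\,g(y_i+z-x)-g(y_i)\,].$$

Then $\varphi(x)=0$, and all subgradients of $\varphi$ lie in $D$ by (C). Moreover, $\varphi(z)\ge g(z)-g(x)-2L\rho$, so (11) holds with $f=g$ and $r=\varepsilon/2$. Step 1 provides an admissible $f$ such that

$$f(z)=f(x)+\psi_B(z-x)+o(\|z-x\|) \tag{13}$$

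with $B=B_0$.

*Step 3: changing the vertex.* Call a nonempty compact set $B\subset D$ *attainable* if (13) holds for some admissible $f$. Let $B$ be attainable, and let $B'$ be a nonempty compact subset of $D\cap(\operatorname{co}B+(\varepsilon/4)\mathbb B)$. Then $\psi_B\le\psi_{B'}+(\varepsilon/4)\|\cdot\|$. Hence (11) holds for $\varphi=\psi_{B'}(\cdot-x)$ and all small $r$. By (C) and Step 1, $B'$ is attainable.

It follows that all the sets

$$B_{j+1}=D\cap\big(\operatorname{co}B_j+(\varepsilon/4)\mathbb B\big),\qquad j=0,1,\dots,$$

are attainable. They increase, so $C=\operatorname{cl}\bigcup_j\operatorname{co}B_j$ is compact and convex. By compactness, $C\subset\operatorname{co}B_j+(\varepsilon/8)\mathbb B$ for some $j$. For $Q=C+(\varepsilon/8)\mathbb B$ we then have

$$D\cap Q\subset B_{j+1}\subset C\subset\operatorname{int}Q .$$

So $Q$ is a fence, and it contains $\partial g(x)$ by (12). The assumption on $a$ gives $a\in D\cap Q\subset B_{j+1}$. One more application of Step 1, as above with $B=B_j$ and $B'=\{a\}$, produces an admissible function that is affine with gradient $a$ near $x$. ∎

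We turn to sets that need not be derivable. Call a pair of cones *realizable* if they are the tangent cone and the limiting normal cone of a closed set at one of its points.

**Corollary 2.** *For closed cones $T,N\subset\mathbb R^d$, let (R) denote the condition that (2) holds and, if $N$ is pointed, (3) holds as well.*

*(a) Suppose that $N$ is not pointed, or $T$ is convex, or $N\setminus\{0\}$ is connected, or $T+\mathbb Rw=T$ for some $w\ne0$. Then $(T,N)$ is realizable if and only if (R) holds.*

*(b) For all $T$ and $N$, the pair $(T\times\mathbb R,\ N\times\{0\})$ is realizable in $\mathbb R^{d+1}$ if and only if (R) holds.*

*Proof.* (a) By the two theorems, it suffices to derive (4) from (R) when $N$ is pointed. This is trivial if $N=\{0\}$. If $T+\mathbb Rw=T$, it follows from $N_T(w)=N_T(0)$. In the other cases (3) gives $N_T(0)\ne\{0\}$, so $T=\operatorname{epi}h$ as in Section 2, and $\partial h(0)$ lies in a connected subset of $D$. For any $x\neq0$, a fence containing the nonempty set $\partial h(x)\subset\partial h(0)$ then contains $\partial h(0)$. Thus (5) implies (6).

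(b) We have $N_{T\times\mathbb R}(0)=N_T(0)\times\{0\}$, and $N\times\{0\}$ is pointed exactly when $N$ is. If $\Gamma$ is a fence for $N$, then $\Gamma\times\mathbb R$ is one for $N\times\{0\}$. Conversely, the section by $\mathbb R^d\times\{0\}$ of a fence for $N\times\{0\}$ is a fence for $N$. So (R) is the same condition for both pairs, and the last case of (a) applies. ∎

Taking $h$ linear in the proofs of the two theorems gives the following result.

**Corollary 3.** *Let $D\subset\mathbb R^k$ be compact and let $a\in D$. There is a Lipschitz function $f$, differentiable at $0$, with $\nabla f(0)=a$ and $\partial f(0)=D$ if and only if every compact convex set that contains $a$ and whose boundary misses $D$ contains $D$.*

For example, let $D\subset\mathbb R^2$ be a circle together with its center. Such a function exists when $a$ is on the circle, but not when $a$ is the center. Convex fences therefore cannot be replaced by connectedness.

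We end by showing that, for arbitrary closed sets, (3) is not always sufficient and (4) is not always necessary. For the first claim take $k=1$, $h(x)=-|x|$ and $D=\{-1,0,1\}$. Here $\partial h(0)=\{-1,1\}$, so (5) holds and (6) fails. By Theorem 1 the pair is not realizable in the plane.

For the second claim let $k=2$ and

$$D=\big(\{-1,1\}\times[-2,0]\big)\cup\big(\{0\}\times[0,1]\big)\cup\{(0,-1),(0,-3)\},$$

$$E_s=\{(\pm1,0),\ (\pm1,-2s),\ (0,s),\ (0,-3)\}\subset D\qquad(0\le s\le1).$$

The function $h=\psi_{E_0}$ satisfies (6). Indeed, $\partial h(0,1)=\{(0,-3)\}$, and every fence containing $\partial h(0,-1)=\{(\pm1,0)\}$ contains all the other points of $D$.

Choose a smooth function $\sigma:(0,\infty)\to[0,1]$, constant for large $t$, with $t\sigma'(t)\to0$ as $t\downarrow0$. We require that it take the value $1$ arbitrarily near $0$ and vanish on disjoint intervals $[t_i/2,2t_i]$, where $1/4>t_i\downarrow0$. The function $z\mapsto\psi_{E_{\sigma(\|z\|)}}(z)$, extended by $0$ at the origin, is a minimum of six functions whose gradients approach $D$ as $z\to0$. Modify it as in Case 1, in balls of radius $t_i^2$ centered at points of norm $t_i$, where it equals $\psi_{E_0}$. We obtain a Lipschitz function $f$ with $\partial f(0)=D$ whose lower directional derivative at $0$ is $\psi_{E_1}=\psi_D$.

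However, (6) fails for $\psi_D$. For $x\ne0$, the set $\partial\psi_D(x)$ lies in an edge of the hexagon $\operatorname{co}D$. Each edge lies in the convex hull of one segment $\{\pm1\}\times[-2,0]$ with either $\{0\}\times[0,1]$ or $(0,-3)$. Adding a small closed ball to any of these four polygons gives a fence that excludes $(0,-1)$.

Thus, for nonderivable sets in dimension $d\ge3$ and outside the cases of Corollary 2(a), we have the necessary condition (3) and the sufficient condition (4), each taken with (2), but no exact criterion.

## References

1. D. Bartl, M. Fabian, J. Kolář, Clarke Jacobians, Bouligand Jacobians, and compact connected sets of matrices. J. Math. Anal. Appl. 516 (2022).
2. M. G. Crandall, L. C. Evans, R. F. Gariepy, Optimal Lipschitz extensions and the infinity Laplacian. Calc. Var. Partial Differential Equations 13 (2001), 123–139.
3. A. Daniilidis, R. Deville, S. Tapia-García, All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function. Proc. London Math. Soc. 129 (2024).
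4. A. Daniilidis, M. Quincampoix, Extending Rademacher theorem to set-valued maps. arXiv:2212.06690.
5. A. L. Dontchev, H. Frankowska, On derivative criteria for metric regularity. In: Computational and Analytical Mathematics, Springer, 2013, 365–374.
6. R. Henrion, Topological characterization of the approximate subdifferential in the finite-dimensional case. Z. Oper. Res. 41 (1995), 161–173.
7. R. Henrion, Topological properties of the approximate subdifferential. J. Math. Anal. Appl. 207 (1997), 345–360.
8. J. Malý, The Darboux property for gradients. Real Anal. Exchange 22 (1996/97), 167–173.
9. R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. Nonlinear Anal. 3 (1979), 145–154.
10. R. T. Rockafellar, R. J.-B. Wets, Variational Analysis. Springer, 1998.
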